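# CONTEXTUAL MATCHMAKING WITH RANDOM WEIGHTS. THE LIMITS OF SQUARE-ROOT REGRET UNDER LST

Claude

*Autonomous unpublished manuscript*

## Abstract

El Ferchichi, Lerasle and Perchet (2026) obtain square-root regret for online matchmaking when strengths are a fixed linear function of $d$ observed features. We show that this guarantee cannot be extended to a weight vector redrawn in each round from a fixed unknown law, even against a benchmark that knows only that law.

Consider $T$ rounds of at most $N$ games, features and weights in the unit ball, and a known analytic comparison function with positive slope and values in $(0,1)$, such as Bradley-Terry-Luce. When the cost is the absolute skill gap, the minimax regret is
$$\Theta\big(T\sqrt{dN/\log T}\big)$$
whenever $d\ge 6$ and $d^4\log^5T\le N\le T^{1/3}$. The constants depend only on the comparison function.

We also classify all continuous, even, nonnegative costs that vanish only at zero. For fixed $d\ge3$ and $N\ge2$, the minimax regret is $\tilde\Theta(\sqrt T)$ if the cost is quadratic and the comparison function is affine. It is $\Theta(T)$ in every other case.

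## 1 INTRODUCTION

**Background and Motivation:** A matchmaking platform pairs all its connected players and sees who wins. El Ferchichi et al. (2026) model this with contextual linear stochastic transitivity **(LST)**. A player with features $x$ has strength $\langle\theta^*,x\rangle$, and a game costs the absolute difference of the two strengths. Under regularity assumptions, they bound the regret over $K\le NT$ games by $\tilde O(\sqrt{dK}+dN)$.

One of their aims is to dispense with static skills. In their model the features may change freely, but the value of each feature never does. On a real platform, that value depends on conditions shared by the games of a round, such as the map or the state of the servers, and some of these go unrecorded. A mild way to allow for this is to draw the weight vector independently in each round from a fixed law.

For ordinary linear bandits this change is harmless, because the fluctuation is absorbed into the reward noise. One might therefore expect the square-root guarantee to survive. We prove that it does not, and we find the rate that replaces it. The cost of a game is never observed. The outcomes of a round reveal low moments of the skill gaps, and low moments determine a mean absolute gap only approximately.

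**Organization of the paper:** Section 2 gives the model and the results, and Section 3 discusses earlier work. Section 4 presents an algorithm and a matching lower bound for the absolute gap. Section 5 classifies the other costs. Full proofs are in the supplementary materials.

## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$ and set $\ell=\log T$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the comparison function $F$. Each pair $e=\{i,j\}$ has an arbitrary orientation $(i,j)$. Its contrast is $z_e=x_i-x_j$, and its outcome $Y_e$ is $1$ if $i$ wins and $0$ otherwise.

**Model:** An unknown probability law $\nu$ on $\mathbb B$ is fixed. Round $t$ has three steps.

1. The learner sees the features $x_{t,i}\in\mathbb B$ of $2k_t$ players, with $k_t\le N$. These may depend on the past.
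2. The learner chooses a perfect matching $M_t$.
3. A fresh vector $\theta_t\sim\nu$ is drawn and kept hidden. Given $\theta_t$, the outcomes $(Y_e)_{e\in M_t}$ are independent, with $\mathbb P(Y_e=1)=F(\langle\theta_t,z_e\rangle)$. The learner sees these outcomes.

When $\nu$ is a point mass, this is the model of El Ferchichi et al. (2026). We assume the following throughout.

**Assumption 2.1.** *The function $F:[-2,2]\to(0,1)$ is known, satisfies $F(-g)=1-F(g)$, has $\kappa:=\min F'>0$, and extends analytically to a complex neighbourhood of $[-2,2]$.*

This covers Bradley-Terry-Luce **(BTL)**, Thurstone-Mosteller, and the affine functions $F(g)=\frac12+\lambda g$ with $0<\lambda<\frac14$.

**Matching Cost:** The expected costs of a pair and of a matching are
$$c_\nu(z)=\mathbb E_{\theta\sim\nu}|\langle\theta,z\rangle|,\qquad C_t(M)=\sum_{e\in M}c_\nu(z_e).$$

**Problem Statement and Objective:** The regret is
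$$R_T=\sum_{t=1}^T\Big(C_t(M_t)-\min_MC_t(M)\Big).$$
The benchmark knows $\nu$ but does not see $\theta_t$. Let $R_T^*$ be the infimum over algorithms of the worst-case value of $\mathbb E R_T$, over laws $\nu$ and features.

**Main Results:**

- For $d\ge6$, $T\ge3$ and $N\ge\max\{d^2\ell,d\ell^3\}$, we have $R_T^*\gtrsim T\sqrt{dN/\ell}$, even with the same players in every round (Theorem 4.3).
- For $N\ge2$ and $T\ge N^3$, an algorithm attains this rate up to an additive term $O(Td^{3/2}(d+\ell)\ell)$ (Theorem 4.2). Consequently,
$$R_T^*\asymp T\sqrt{\frac{dN}{\log T}}\qquad\text{if } d\ge6\text{ and } d^4\log^5T\le N\le T^{1/3}.\tag{1}$$
- For $d\ge3$ and $N\ge2$, within the class of costs in Section 5, sublinear regret is possible exactly when the cost is quadratic and $F$ is affine (Theorem 5.1).

## 3 RELATED WORKS

**Matchmaking and Combinatorial Bandits:** The closest work is El Ferchichi et al. (2026), which follows their study of ranking through perfect matchings (El Ferchichi et al., 2024). We reuse the four-player square from their lower bound and, in Section 5, their rule of playing the most informative admissible matching. Their lower bound has order $\sqrt{dK}$, and we know of no larger one for the present problem.

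Matching bandits (Sentenac et al., 2021) and contextual semi-bandits (Qin and Zhang, 2026) observe a noisy reward for each selected item, which is unavailable here. Liu et al. (2026) prove impossibility results for utility maximization under ranking feedback. Aiyer and Shao (2026) ask how many repeated comparisons are needed to rank under heterogeneous preferences.

**Estimation in Mixtures:** Our observations follow a binary choice model with random coefficients (Gautier and Kitamura, 2013), with many observations per draw. The use of moment-matching priors for the absolute value is due to Lepski et al. (1999) and Cai and Low (2011).

Tian et al. (2017) and Vinayak et al. (2019) estimate the law of the biases of $T$ coins, each tossed $m$ times. The latter obtain the rate $1/\sqrt{m\log T}$ in a range of $m$. Per game, (1) is this rate with $m=N/d$. In our setting the learner chooses the design, each player can be used only once per round, and no two games need have the same bias.

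**Partial Monitoring:** Section 5 applies the observability ideas of Bartók et al. (2014), and its positive half is a case of local observability in the sense of Kirschner et al. (2020). Our contribution there is to determine which costs and comparison functions are observable.

## 4 SURVEY-MATCHMAKING

### 4.1 High-level Intuitions

With $N$ games and $d$ unknowns, one round estimates a typical gap with standard error $\sqrt{d/N}$. Averaging the absolute values of such estimates leaves a bias of that order in the worst case.

To reduce the bias, we expand $|g|$ in a Fourier series and estimate each term almost without bias. The estimator for frequency $n$ has size $\exp(O(n^2d/N))$. Averaging over $T$ rounds therefore allows frequencies up to about $\sqrt{N\ell/d}$, and the omitted terms contribute $\sqrt{d/(N\ell)}$.

The next lemma achieves this for all matchings at once, from the outcomes of a single matching that we call the *survey*. Put
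$$\Gamma=\sqrt{dN/\ell}+d^{3/2}(d+\ell)\ell .$$

**Lemma 4.1.** *Let $N\ge2$ and $T\ge N^3$. For any even set of at most $2N$ players, there are a perfect matching and functions $\hat c_e$ of its outcomes, one for each pair $e$ of players, such that $|\hat c_e|\le\pi T^{1/24}$ and*
$$\sum_{e\in M}\Big|\mathbb E[\hat c_e\mid\theta]-|\langle\theta,z_e\rangle|\Big|\lesssim\Gamma$$
*for every $\theta\in\mathbb B$ and every perfect matching $M$.*

### 4.2 The Algorithm

Let $\epsilon=\sqrt{d/(N\ell)}$. We may assume $\epsilon\le1$, since otherwise the trivial bound $R_T\le2NT$ suffices. Let $J=\lceil\epsilon^{-2}\rceil$, and fix an $\epsilon$-net of $\mathbb B$ with at most $(3/\epsilon)^d$ points. Let $\mathcal H$ consist of the functions
$$h(z)=\frac1J\sum_{j=1}^J|\langle\vartheta_j,z\rangle|,\qquad\vartheta_1,\dots,\vartheta_J\text{ in the net}.$$
Write $M_t^h$ for a matching that minimizes $\sum_{e\in M}h(z_e)$ in round $t$. The algorithm feeds surveys to a label-efficient forecaster (Cesa-Bianchi et al., 2005).

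> **Algorithm 1: Survey-Matchmaking**
>
> Set $H=\pi NT^{1/24}$ and $\eta=H^{-1}\sqrt{2\log|\mathcal H|/(\epsilon T)}$. In round $t$:
>
> 1. Set $p_t(h)\propto\exp(-\eta\sum_{u<t}L_u(h))$.
> 2. With probability $\epsilon$, play the survey and set $L_t(h)=\sum_{e\in M_t^h}\hat c_e$ for all $h$.
> 3. Otherwise draw $h\sim p_t$, play $M_t^h$, and set $L_t\equiv0$.

### 4.3 Theoretical Analysis

**Theorem 4.2.** *For $d\ge1$, $N\ge2$ and $T\ge N^3$, Algorithm 1 satisfies*
$$\mathbb ER_T\lesssim T\sqrt{\frac{dN}{\log T}}+T\,d^{3/2}(d+\log T)\log T .$$

**Ideas of Proof:** The survey removes groups of pairs of doubling size. Each group spans the contrasts of the remaining players with small coefficients. At each size, one group gives a pilot estimate at which $F$ is linearized, and a second group estimates the Fourier terms. Players removed early receive poor estimates, but there are few of them. See Appendices A and B.

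**Lower Bound:** No algorithm improves on the leading term.

**Theorem 4.3.** *Let $d\ge6$, $T\ge3$ and $N\ge\max\{d^2\log T,\ d\log^3T\}$. There is a fixed set of at most $2N$ players such that, for every algorithm, some mean-zero law $\nu$ on $\mathbb B$ gives*
$$\mathbb ER_T\gtrsim T\sqrt{\frac{dN}{\log T}} .$$

**Ideas of Proof:** The players form squares. The weights along the two sides of a square have the same first $\Theta(\log T)$ moments but different mean absolute values. Other random coordinates make it expensive to pair players from different squares. A complex-analytic estimate shows that no sequence of matchings reliably reveals which side is cheaper. See Appendix C.

**Discussion:** In the range of (1), we have $d+\ell\le d\ell$, so the first term of Theorem 4.2 dominates. The two theorems therefore prove (1).

The loss is caused by the feedback. If $\theta_t$ were revealed after each round, matching optimally for the empirical law would give regret $O(N\sqrt T)$, by inequality (4) below.

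Small fluctuations do not remove the obstruction. Multiplying the weights in Appendix C by $\sigma\in(0,1]$ gives the lower bound $\sigma T\sqrt{dN/\ell}$, up to a constant, for laws supported in $\sigma\mathbb B$.

## 5 OTHER MATCHING COSTS

Let $\phi:[-2,2]\to[0,\infty)$ be continuous, even, and zero exactly at $0$. In this section the cost of a pair is $c_\nu(z)=\mathbb E_\nu\phi(\langle\theta,z\rangle)$.

**Theorem 5.1.** *Let $d\ge3$, $N\ge2$ and $T\ge3$.*

*(a) If $F$ is affine and $\phi(g)=\gamma g^2$ for some $\gamma>0$, then*
$$\gamma\sqrt T\lesssim R_T^*\lesssim\gamma\, d^2N^2\sqrt T\log T.$$

*(b) In every other case, $R_T^*\ge c(\phi,F)\,T$ for some $c(\phi,F)>0$. Four fixed players suffice.*

**Ideas of Proof:** For affine $F$, two simultaneous games reveal the mean product of their gaps. The gaps along an alternating cycle sum to zero. Squaring this relation expresses the difference between the quadratic costs of two matchings through observable products.

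Conversely, sublinear regret forces the cost differences among four players to be observable. This gives a functional equation whose only solutions are those in (a). See Appendix D.

**Discussion:** The absolute gap has linear regret for every $F$ satisfying Assumption 2.1. Under BTL or Thurstone-Mosteller, so does every cost in our class. This is consistent with (1), where $N$ grows with $T$.

## 6 CONCLUSION

Square-root regret for the absolute skill gap does not extend from a fixed weight vector to independently drawn ones. In the range of (1), a longer horizon reduces the regret per round only by a factor $\sqrt{\log T}$. Within the class of Section 5, quadratic cost with an affine comparison function is the only case with sublinear regret.

We have not determined the sharp dependence on $d$ and $N$ outside the range of (1), or in Theorem 5.1. Algorithm 1 is not computationally efficient.

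# Supplementary Materials

## A Technical Lemmas

Throughout this appendix, $N\ge2$ and $T\ge N^3$.

### A.1 Spanning by disjoint pairs

The following lemma applies the exchange argument of optimal design (Madan et al., 2019; Bhaskara et al., 2023) to disjoint pairs.

**Lemma A.1.** *Let $s\ge2d$, and let $U$ contain at least $2s$ players. There is a set $A$ of $s$ disjoint pairs in $U$ such that the contrast $z$ of any two players of $U$ not covered by $A$ can be written*
$$z=\sum_{e\in A}a_ez_e,\qquad\sum_{e\in A}a_e^2\le2d/s.$$

*Proof.* Put $V_A=\sum_{e\in A}z_ez_e^\top$. For $\xi>0$, choose $A$ to maximize the determinant of $V=\xi I+V_A$. Let $\tau_e=z_e^\top V^{-1}z_e$ and $\tau=z^\top V^{-1}z$. Since $\sum_e\tau_e\le d$, some $e\in A$ has $\tau_e\le d/s$.

Replacing $e$ by the uncovered pair preserves disjointness and multiplies the determinant by
$$(1+\tau)(1-\tau_e)+(z^\top V^{-1}z_e)^2.$$
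This is at most $1$, so $\tau\le2d/s$.

There are finitely many choices of $A$, so one of them is a maximizer along a sequence $\xi\to0$. For this $A$, every such $z$ lies in the range of $V_A$ and satisfies $z^\top V_A^+z\le2d/s$, where $V_A^+$ is the pseudoinverse. Take $a_e=z_e^\top V_A^+z$. ∎

### A.2 Estimating an absolute gap

Let $s_0=\lceil2d(d+\ell)\ell\rceil$.

**Lemma A.2.** *Let $s\ge s_0$ and $|U|\ge4s$. Apply Lemma A.1 to $U$ to obtain $A$, and then to the uncovered players to obtain $B$. For the contrast $z$ of any two players still uncovered, there is a function $\hat c$ of the outcomes of $A\cup B$ such that $|\hat c|\le\pi T^{1/24}$ and, for every $\theta\in\mathbb B$,*
$$\Big|\mathbb E[\hat c\mid\theta]-|\langle\theta,z\rangle|\Big|\lesssim\sqrt{\frac d{s\ell}}+\frac{d^{3/2}(d+\ell)}s+\frac1T .$$

*Proof.* Fix $\theta$, and put $v=2d/s$, $g=\langle\theta,z\rangle$ and $g_e=\langle\theta,z_e\rangle$.

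*Step 1: the pilot.* Let $G$ be a primitive of $F$, and let $\tilde\theta$ minimize
$$\sum_{e\in A}\big[G(\langle\vartheta,z_e\rangle)-Y_e\langle\vartheta,z_e\rangle\big]$$
over $\vartheta\in\mathbb B$. Define $\tilde g=\langle\tilde\theta,z\rangle$, $\tilde g_e=\langle\tilde\theta,z_e\rangle$ and $\Delta_e=g_e-\tilde g_e$. First-order optimality gives $\sum_A(F(\tilde g_e)-Y_e)\Delta_e\ge0$. Hence
$$\kappa\sum_A\Delta_e^2\le\sum_A\big(F(g_e)-F(\tilde g_e)\big)\Delta_e\le\sum_A\big(F(g_e)-Y_e\big)\Delta_e .$$

The vector $(\Delta_e)_{e\in A}$ lies in a fixed subspace of dimension at most $d$. Take a $\frac12$-net of its unit sphere with at most $5^d$ points. By Hoeffding's inequality, the projection of $(F(g_e)-Y_e)_{e\in A}$ on this subspace has norm at most $2\sqrt{d+\ell}$, except with probability at most $5^de^{-2(d+\ell)}\le T^{-2}$.

Call the good event $\mathcal E$. On $\mathcal E$ we have $\sum_A\Delta_e^2\le4(d+\ell)/\kappa^2$. The players of $B$ are not covered by $A$, so Lemma A.1 and Cauchy-Schwarz give
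$$\max_{e\in B}\Delta_e^2\le\delta^2:=\frac{4v(d+\ell)}{\kappa^2},\qquad\text{and}\qquad\ell\delta^2\lesssim1.\tag{2}$$
The second bound uses $s\ge s_0$.

*Step 2: the estimator.* The function
$$\Lambda(u)=\operatorname{dist}(u,2\pi\mathbb Z)=\frac\pi2-\frac4\pi\sum_{n\ge1\text{ odd}}\frac{\cos nu}{n^2}$$
is 1-Lipschitz and equals $|u|$ on $[-2,2]$. Write $z=\sum_Ba_ez_e$ with $\sum_B a_e^2\le v$. Set
$$X_e=a_e\frac{Y_e-F(\tilde g_e)}{F'(\tilde g_e)},\qquad n_*=\kappa\sqrt{\frac{\ell}{12v}},$$
$$\hat c=\frac\pi2-\frac4\pi\sum_{n\le n_*,\ n\text{ odd}}\frac1{n^2}\operatorname{Re}\Big[e^{\mathrm in\tilde g}\prod_{e\in B}(1+\mathrm inX_e)\Big].$$
Products of this form appear in McLeish's (1974) proof of the martingale central limit theorem.

Since $\sum X_e^2\le v/\kappa^2$, each product has modulus at most $\exp(n_*^2v/(2\kappa^2))=T^{1/24}$. As $\sum_{n\text{ odd}}n^{-2}=\pi^2/8$, we get $|\hat c|\le\pi T^{1/24}$.

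*Step 3: the bias.* Condition on outcomes of $A$ for which $\mathcal E$ holds. The $X_e$ are then independent, with means
$$r_e=a_e\frac{F(g_e)-F(\tilde g_e)}{F'(\tilde g_e)}.$$
Taylor's formula and (2) give $|r_e|\lesssim|a_e|\delta$ and $|r_e-a_e\Delta_e|\lesssim|a_e|\delta^2$. Moreover $\sum a_e\Delta_e=g-\tilde g$ and $\sum|a_e|\le\sqrt{sv}=\sqrt{2d}$. Thus $g'=\tilde g+\sum r_e$ satisfies
$$|g'-g|\lesssim\sqrt d\,\delta^2.\tag{3}$$

For real $x$ we have $|\log(1+\mathrm ix)-\mathrm ix|\le x^2/2$, because the derivative of this difference has modulus at most $|x|$. The conditional mean of the $n$th bracket is therefore
$$e^{\mathrm in\tilde g}\prod_{e\in B}(1+\mathrm inr_e)=e^{\mathrm ing'+\zeta_n},\qquad|\zeta_n|\lesssim n^2v\delta^2 .$$
For $n\le n_*$, (2) gives $|\zeta_n|\lesssim1$, so $|e^{\zeta_n}-1|\lesssim n^2v\delta^2$. Summing these errors and the tail of the Fourier series, the conditional mean of $\hat c$ differs from $\Lambda(g')$ by at most a constant times
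$$n_*v\delta^2+1/n_*\lesssim\sqrt{v/\ell}.$$
By (3), $|\Lambda(g')-|g||\lesssim d^{3/2}(d+\ell)/s$. Finally, the complement of $\mathcal E$ contributes at most $T^{-2}(\pi T^{1/24}+2)\lesssim1/T$. ∎

### A.3 Proof of Lemma 4.1

Let $U_0$ be the set of players and $s_r=2^rs_0$. While $|U_r|\ge4s_r$, construct $A_r,B_r$ in $U_r$ as in Lemma A.2 with $s=s_r$, and let $U_{r+1}$ be the uncovered players. When this stops, match the remaining players arbitrarily. The union of all these pairs is the survey.

The *level* of a player is the largest $r$ for which it belongs to $U_r$. At most $4s_r$ players have level $r$. The level of a pair is the smaller level of its two players. For a pair of level $0$, set $\hat c_e=0$, which has bias at most $2$. For a pair of level $r+1$, use Lemma A.2 with $A_r,B_r$.

Any perfect matching has at most $4s_r$ pairs of level $r$. Its total bias is therefore at most a constant times
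$$s_0+\sum_{r:\,4s_r\le2N}s_r\left(\sqrt{\frac d{s_r\ell}}+\frac{d^{3/2}(d+\ell)}{s_r}+\frac1T\right).$$
The sum has at most $\log_2N\le\ell$ terms, with $\sum\sqrt{s_r}\lesssim\sqrt N$ and $\sum s_r\le N\le T$. The total is $\lesssim\Gamma$. ∎

## B Proof of Theorem 4.2

**Approximation.** Draw $\vartheta_1,\dots,\vartheta_J$ independently from $\nu$, and let $\varepsilon_j$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$, so
$$\mathbb E\sup_{\|z\|\le2}\Big|\frac1J\sum_j|\langle\vartheta_j,z\rangle|-c_\nu(z)\Big|\le4\,\mathbb E\sup_{\|z\|\le2}\Big|\frac1J\sum_j\varepsilon_j\langle\vartheta_j,z\rangle\Big|\le\frac8{\sqrt J}.\tag{4}$$
Rounding a good realization to the net gives $h^*\in\mathcal H$ within $10\epsilon$ of $c_\nu$, uniformly on $2\mathbb B$. Hence, in every round,
$$C_t(M_t^{h^*})\le\min_MC_t(M)+20N\epsilon.$$
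Also $\log|\mathcal H|\le Jd\log(3/\epsilon)\lesssim N\ell^2$.

**Aggregation.** Let $I_t$ indicate a survey round, so that $|L_t(h)|\le HI_t$. Hoeffding's lemma gives
$$\log\sum_hp_t(h)e^{-\eta L_t(h)}\le-\eta\langle p_t,L_t\rangle+\eta^2H^2I_t/2.$$
The left sides telescope, and their sum is at least $-\eta\sum_tL_t(h^*)-\log|\mathcal H|$. Taking expectations,
$$\mathbb E\sum_t\big(\langle p_t,L_t\rangle-L_t(h^*)\big)\le H\sqrt{2\epsilon T\log|\mathcal H|}.$$

By Lemma 4.1, the mean of $L_t(h)/\epsilon$, given the past and the current features, is within $O(\Gamma)$ of $C_t(M_t^h)$ for every $h$. Each survey costs at most $2N$. Therefore
$$\mathbb ER_T\lesssim N\epsilon T+\Gamma T+H\sqrt{T\log|\mathcal H|/\epsilon}.$$
Using $\epsilon^{-2}\le N\ell$ and $N\le T^{1/3}$, the ratio of the last term to $N\epsilon T$ is at most a constant times
$$T^{1/24}\sqrt{\frac{N\ell^2}{\epsilon^3T}}\le T^{1/24}\sqrt{\frac{N^{5/2}\ell^{7/2}}T}\le T^{-1/24}\ell^{7/4}\lesssim1 .$$
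Since $N\epsilon\le\Gamma$, we conclude that $\mathbb ER_T\lesssim\Gamma T$. ∎

## C Proof of the Lower Bound

We use the dual form of Bernstein's (1914) theorem on polynomial approximation of $|u|$. See Cai and Low (2011, Lemma 1).

**Lemma C.1 (known).** *There is an absolute constant $c_0>0$ such that, for every integer $k\ge1$, there are symmetric laws $\rho_0,\rho_1$ on $[-1,1]$ with equal moments up to order $k$ and*
$$\int|u|\,d\rho_1-\int|u|\,d\rho_0\ge c_0/k.$$

**Lemma C.2.** *There is $c_1>0$, depending only on $F$, with the following property. Let $0<a\le c_1\min\{1,\sqrt{k/n}\}$. Given $\xi\in[-a,a]$, consider at most $n$ independent Bernoulli variables with parameters $F(g_e+\alpha_e\xi)$, where $|\alpha_e|\le1$ and all the arguments lie in $[-2,2]$. Their joint laws under $\xi/a\sim\rho_0$ and under $\xi/a\sim\rho_1$ are within $2^{-k}$ in total variation.*

*Proof.* Take $c_1$ small enough that $F$ is analytic around the closed complex $4c_1$-neighbourhood of $[-2,2]$. The vector $P(\xi)$ of outcome probabilities is then analytic on $|\xi|\le4a$.

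On this disc write $F(g_e+\alpha_e\xi)=p_e+\delta_e$, where $p_e=F(g_e)$ and $|\delta_e|\lesssim a$. By Cauchy-Schwarz,
$$\big(|p_e+\delta_e|+|1-p_e-\delta_e|\big)^2\le\frac{|p_e+\delta_e|^2}{p_e}+\frac{|1-p_e-\delta_e|^2}{1-p_e}=1+\frac{|\delta_e|^2}{p_e(1-p_e)}.$$
Taking the product over $e$ gives $\|P(\xi)\|_1\le\exp(O(na^2))\le2^k$, if $c_1$ is small enough.

Expand $P(\xi)=\sum_jQ_j\xi^j$. Cauchy's integral formula gives $\|Q_j\|_1\le2^k(4a)^{-j}$. The terms with $j\le k$ have the same mean under both laws. The two mixtures therefore differ in $\|\cdot\|_1$ by at most $2\sum_{j>k}2^k4^{-j}\le2^{-k}$. ∎

*Proof of Theorem 4.3.* Set
$$k=\lceil\log_2(4T)\rceil,\quad b=\Big\lfloor\frac{d-3}3\Big\rfloor,\quad q=\Big\lfloor\Big(\frac N{2b}\Big)^{1/3}\Big\rfloor,\quad m=q^3,\quad a=c_2\sqrt{\frac{d\ell}N}.$$
Then $\ell\le k\lesssim\ell$, $d/8\le b\le d/3$ and $N/16\le bm\le N/2$. For small enough $c_2=c_2(F)$,
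$$a\le c_1\min\Big\{1,\sqrt{\frac k{4m}}\Big\},\qquad a\le\frac1{3q},\qquad3ba^2\le\frac23 .\tag{5}$$
The first bound uses $m\le4N/d$ and $N\ge d\ell$. The second uses $N\ge d\ell^3$, and the third uses $N\ge d^2\ell$.

**Players.** Split the first $3+3b$ coordinates into blocks $0,1,\dots,b$ of size three. There is one player for each
$$j\in\{1,\dots,b\},\qquad w\in\{1/q,2/q,\dots,1\}^3,\qquad(\alpha,\alpha')\in\{0,1\}^2 .$$
Its feature vector is $w/3$ in block $0$, is $(1,\alpha,\alpha')/3$ in block $j$, and is zero elsewhere. There are $4bm\le2N$ players, all with features in $\mathbb B$. We call $j$ the *type* of the player. The four players sharing $(j,w)$ form a *square*.

**Laws.** For $\omega\in\{0,1\}^b$, define a law $\nu_\omega$ with independent coordinates as follows.

- Each coordinate of block $0$ is uniform on $\{\pm1/3\}$.
- Block $j$ is $(\zeta_j,\xi_j,\xi_j')$, where $\zeta_j$ is uniform on $\{\pm a\}$, $\xi_j/a\sim\rho_{\omega_j}$ and $\xi_j'/a\sim\rho_{1-\omega_j}$.
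- All other coordinates are zero.

This law has mean zero, and $\|\theta\|^2\le\frac13+3ba^2\le1$ by (5).

**Costs.** Let $\gamma_i=a\int|u|\,d\rho_i$, so that $\gamma_1\le a$ and $\gamma_1-\gamma_0\ge c_0a/k$. Each player has a unique *best partner*: its neighbour in its square along the coordinate governed by $\rho_0$. Such a pair costs $\gamma_0/3$, and these pairs form a perfect matching.

Every other pair costs at least $\gamma_1/3$. Indeed, $\mathbb E|S+X|\ge\mathbb E|S|$ whenever $S$ is symmetric and independent of $X$. Apply this to three times the gap, taking $S$ to be the contribution of one coordinate.

- If the positions $w$ differ, some coordinate of block $0$ gives $\mathbb E|S|\ge1/(3q)\ge a$.
- If the types differ, a coordinate $\zeta_j$ gives $\mathbb E|S|=a$.
- Otherwise the players share a square and differ along the coordinate governed by $\rho_1$, which gives $\mathbb E|S|=\gamma_1$.

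Hence the regret of a round is at least $(\gamma_1-\gamma_0)/6$ times the number of players not matched to their best partner.

**Information.** Let $\omega'$ be $\omega$ with bit $j$ flipped, and fix any matching. At most $4m$ of its games involve a player of type $j$, and only these can depend on $\xi_j$ or $\xi'_j$.

Condition on all coordinates except $\xi_j$. By Lemma C.2 and (5), changing the law of $\xi_j$ moves the law of the outcomes by at most $2^{-k}$ in total variation. The same holds for $\xi_j'$. Coupling round by round, the full histories under $\nu_\omega$ and $\nu_{\omega'}$ are within $2T2^{-k}\le\frac12$.

A player of type $j$ has different best partners under $\omega$ and $\omega'$. In each round, its two probabilities of missing its best partner therefore sum to at least $\frac12$. Averaging over uniform $\omega$, the expected number of players who miss is at least $bm$ per round. Thus, for some $\omega$,
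$$\mathbb ER_T\ge\frac{bmT(\gamma_1-\gamma_0)}6\ge\frac{c_0\,aNT}{96k}\gtrsim T\sqrt{\frac{dN}\ell}.\qquad∎$$

## D Proof of Theorem 5.1

### D.1 Quadratic cost and affine comparison function

By scaling, take $\gamma=1$. Write $F(g)=\frac12+\lambda g$, $\Sigma=\mathbb E_\nu\theta\theta^\top$ and $\Phi(M)=\sum_{e\in M}z_ez_e^\top$. We view matrices as vectors in $\mathbb R^{d^2}$. Then $\|\Sigma\|\le1$ and $C_t(M)=\langle\Sigma,\Phi(M)\rangle$.

Call $z_ez_{e'}^\top$ a *cross term* of $M$ if $e,e'$ are distinct pairs of $M$. When $M$ is played, conditional independence gives
$$\mathbb E\,\frac{(2Y_e-1)(2Y_{e'}-1)}{4\lambda^2}=\langle\Sigma,z_ez_{e'}^\top\rangle.\tag{6}$$

**Lemma D.1.** *For any two perfect matchings, $\Phi(M)-\Phi(M')$ is a signed sum of at most $2N^2$ cross terms of $M$ or of $M'$.*

*Proof.* The symmetric difference of $M$ and $M'$ is a disjoint union of alternating cycles. Orient the edges along one such cycle $Z$. Their contrasts sum to zero, so
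$$\sum_{e\in Z\cap M}z_e=-\sum_{e\in Z\cap M'}z_e .$$
Multiply each side by its own transpose and separate the terms with $e=e'$. Summing over the cycles proves the claim. ∎

**Upper bound.** Ignore rounds with a single pair, which have no regret. In every other round, record one cross term $W_t$ of the played matching together with its observation (6). Let $\hat\Sigma_t$ be the ridge estimate, with Gram matrix $V_t=I+\sum_{u<t}W_uW_u^\top$.

We have $\|W_t\|\le4$, and the observations are bounded by $1/(4\lambda^2)$. Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), in dimension $d^2$, give a known radius $\beta\lesssim d\sqrt\ell$ such that
$$\mathbb P\big(\|\hat\Sigma_t-\Sigma\|_{V_t}\le\beta\text{ for all }t\le T\big)\ge1-\frac1T,\qquad\sum_t\|W_t\|_{V_t^{-1}}^2\lesssim d^2\ell .$$
Here $\|W\|_V^2=W^\top VW$.

Call a matching *admissible* if it minimizes $\langle\Sigma',\Phi(\cdot)\rangle$ for some $\Sigma'$ in this confidence ellipsoid. Among the cross terms of all admissible matchings, choose $W_t$ of largest $V_t^{-1}$-norm. Play an admissible matching $M_t$ that has $W_t$ as a cross term.

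On the confidence event, an optimal matching $M_t^*$ is admissible. If $\Sigma'$ witnesses the admissibility of $M_t$, Lemma D.1 gives
$$C_t(M_t)-C_t(M_t^*)\le\langle\Sigma-\Sigma',\Phi(M_t)-\Phi(M_t^*)\rangle\le4\beta N^2\|W_t\|_{V_t^{-1}} .$$
Cauchy-Schwarz bounds the sum over $t$ by $O(d^2N^2\sqrt T\,\ell)$. The failure event adds at most $4N$ in expectation.

**Lower bound.** Use the four features $\frac12\{0,1\}^2$ in the first two coordinates. Let $\theta$ be the basis vector $\mathbf e_1$ with probability $\frac12\pm\delta$, and $\mathbf e_2$ otherwise, where $\delta=1/(8\sqrt T)$. The regrets of any matching under the two laws sum to at least $\delta$. By Pinsker's inequality, even the full sequences $(\theta_t)_{t\le T}$ are within $\frac12$ in total variation. Hence $R_T^*\ge\delta T/4$. ∎

### D.2 All other cases

Use four players with features $\mathbf e_1,\mathbf e_2,-\mathbf e_1,\mathbf e_3$. Their strengths are $\mu=(\theta_1,\theta_2,-\theta_1,\theta_3)$, where the subscripts now denote coordinates. Up to a common shift, every sufficiently small $\mu\in\mathbb R^4$ arises from some $\theta\in\mathbb B$.

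Put $f=2F-1$, $f_{ij}=f(\mu_i-\mu_j)$ and $\phi_{ij}=\phi(\mu_i-\mu_j)$, viewed as functions of $\theta$. Define
$$\mathcal O=\operatorname{span}\{1,\ (f_{ij})_{i<j},\ f_{12}f_{34},\ f_{13}f_{24},\ f_{14}f_{23}\},\qquad D=\phi_{13}+\phi_{24}-\phi_{14}-\phi_{23}.$$
Two laws that give the same mean to every function in $\mathcal O$ produce the same outcome distribution for each of the three matchings. The following two claims prove part (b).

**Claim 1: if $D\notin\mathcal O$, the regret is linear.** Since $\mathcal O$ is finite-dimensional, there is a finitely supported signed measure $\chi$ that vanishes on $\mathcal O$ and has $\chi(D)\ne0$.

Let $\phi_M=\sum_{\{i,j\}\in M}\phi_{ij}$, and fix a small $a>0$. For each matching $M$, choose $\theta_M\in\mathbb B$ that gives, up to a shift, strength $a$ to both players of one pair of $M$ and strength $0$ to the other two. At $\theta_M$, the matching $M$ costs $0$ and the other two matchings cost $2\phi(a)>0$. Set
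$$\nu_0=|\chi|+\sum_M\frac{|\chi|(\phi_M)}{2\phi(a)}\,\delta_{\theta_M}.$$
Then $\nu_0(\phi_M)=\sum_{M'}|\chi|(\phi_{M'})$, which does not depend on $M$.

Let $Z$ be the total mass of $\nu_0$. Since $\nu_0\ge|\chi|$ and $\chi(1)=0$, both $\nu_\pm=(\nu_0\pm\chi)/Z$ are probability laws. They agree on $\mathcal O$, so any algorithm has the same distribution of histories under both. The regrets of any matching under the two laws sum to
$$\frac{\max_M\chi(\phi_M)-\min_M\chi(\phi_M)}Z\ge\frac{|\chi(D)|}Z .$$
Therefore $R_T^*\ge T|\chi(D)|/(2Z)$.

**Claim 2: if $D\in\mathcal O$, then $F$ is affine and $\phi$ is quadratic.** Restrict to $\mu=(x,0,y,0)$ with $x,y$ small. The three products in $\mathcal O$ become $f(x)f(y)$, $0$ and $-f(x)f(y)$.

Under $(x,y)\mapsto(-x,-y)$, each $f_{ij}$ is odd, while $D$ and the products are even. Taking even parts, and using that $D$ vanishes at the origin, we obtain a constant $\gamma'$ with
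$$\phi(x-y)-\phi(x)-\phi(y)=-2\gamma'f(x)f(y).$$
Setting $x=y$ gives $\phi=\gamma'f^2$ near $0$, and in particular $\gamma'>0$. Substituting back, for small $x,y$,
$$f(x-y)^2=\big(f(x)-f(y)\big)^2 .$$
As $f$ is odd and strictly increasing, this forces $f(x-y)=f(x)-f(y)$. So $f$ is linear near $0$, and by analyticity on all of $[-2,2]$. It follows that $\phi(g)=\gamma g^2$ near $0$, for some $\gamma>0$.

All functions in $\mathcal O$ are now polynomials. Hence $D(u\mathbf e_1)=\phi(2u)-2\phi(u)$ is a polynomial on $[-1,1]$. It equals $2\gamma u^2$ near $0$, and therefore on the whole interval.

The function $\psi(g)=\phi(g)-\gamma g^2$ thus satisfies $\psi(2u)=2\psi(u)$ for $|u|\le1$ and vanishes near $0$. For any $g\in[-2,2]$ and large $n$, we get $\psi(g)=2^n\psi(2^{-n}g)=0$. ∎
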